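# A Short Convergence Proof for the Polak–Ribière–Polyak Method with Dai's Armijo-type Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai proved that the gradients generated by the unmodified Polak–Ribière–Polyak method tend to zero when a backtracking search enforces the Armijo condition, with parameter in $(0,1)$, together with a test on the next direction. We give a short proof of this theorem from one estimate on the conjugate gradient correction. The proof uses neither the quadratic upper bound on the objective nor a lower bound on the stepsizes. It applies to any continuous objective that is bounded below and has a uniformly continuous gradient on the initial level set, and so covers Dai's Lipschitz case.

**Key words:** unconstrained optimization, Polak–Ribière–Polyak method, Armijo line search, strong convergence.

**AMS classification:** 65K05, 90C30.

## 1. Introduction

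Let $f$ be a function on $\mathbb R^n$ with gradient $g$. The Polak–Ribière–Polyak (PRP) method [8, 9] for minimizing $f$ starts from a point $x_1$ with $d_1=-g_1$ and sets

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|g_k\|^2}\,d_k. \tag{1.2}$$

Here $g_k=g(x_k)$, the norm is Euclidean, and $\alpha_k$ comes from a line search. We also write $f_k=f(x_k)$.

Powell [11] showed that, for nonconvex $f$, the gradients of this method can stay away from zero. One remedy is to change (1.2), as Gilbert and Nocedal [4] did by truncating the coefficient of $d_k$ at zero. Another is to keep (1.2) and design a suitable line search. Grippo and Lucidi [5, 6] took this route, and further searches appear in [12, 13]. Without Lipschitz continuity of the gradient, Li, Ni and Zhang [7] study a modified formula under the Wolfe conditions.

The closest work is that of Dai [3], whose line search (B) combines the standard Armijo condition [1] with a test on $d_{k+1}$. His Theorem 2.9 states that $\|g_k\|\to0$ under this search, provided that the smooth function $f$ is bounded below and its gradient is Lipschitz continuous near the initial level set. His proof, the only one we know for this search, first bounds the stepsizes from below. That step uses a quadratic upper bound on $f$ and separate estimates of $\|d_{k+1}\|$ and $g_{k+1}^Td_{k+1}$, which are combined through an auxiliary quadratic inequality. A third estimate then passes from $d_k\to0$ to $g_k\to0$.

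In this paper one lemma replaces the three estimates, and minimizing a function over an interval replaces the quadratic bound. No lower bound on the stepsizes is needed, and uniform continuity of the gradient on the level set suffices. The results of [3] for its other line search, (A), are not considered.

Several ingredients have earlier sources. The lemma quantifies Powell's observation [10] that the PRP method nearly restarts when the gradient changes little, which also underlies Property (∗) of [4] and the analysis in [5]. Examining the last rejected trial is standard for Armijo searches (see [2, Section 1.2]), and the minimization over an interval is the classical device behind Darboux's theorem on derivatives. Showing $d_k\to0$ before $g_k\to0$ follows [3]. No outside convergence result is used.

## 2. Main results

Fix $\lambda,\delta,\sigma\in(0,1)$, and suppose that $g_1\ne0$. We call a pair of vectors $(h,p)$ *admissible* if

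$$0\ne h^Tp\le-\sigma\|p\|^2. \tag{2.1}$$

By the Cauchy–Schwarz inequality, an admissible pair satisfies

$$0<\sigma\|p\|\le\|h\|. \tag{2.2}$$

The line search of [3], where $\sigma$ is written $\sigma_2$, reads as follows.

**Line Search (B).** *Try $t=1,\lambda,\lambda^2,\dots$ in turn. Accept $t$ if*

$$f(x_k+td_k)\le f_k+\delta t\,g_k^Td_k \tag{2.3}$$

*and the pair $(g_{k+1},d_{k+1})$ given by (1.1)–(1.2) with $\alpha_k=t$ is admissible. Take the first accepted $t$ as $\alpha_k$.*

**Assumption 2.1.** *The function $f:\mathbb R^n\to\mathbb R$ is continuous and bounded below. It is differentiable at each point of $\mathcal L=\{x:f(x)\le f_1\}$, and $g$ is uniformly continuous on $\mathcal L$.*

Thus

$$\omega(r)=\sup\{\|g(u)-g(v)\|:\ u,v\in\mathcal L,\ \|u-v\|\le r\}$$

tends to $0$ as $r\to0$. The hypotheses of [3] imply Assumption 2.1, with $\omega(r)\le Lr$ for a Lipschitz constant $L$. We use two constants,

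$$\eta=\tfrac12\sigma(1-\sigma),\qquad c=\sigma\min\{\eta,\,1-\delta\}.$$

The first lemma contains the only computation with formula (1.2). In it, $h$ stands for the gradient at a trial point.

**Lemma 2.2.** *Let $(g_k,d_k)$ be admissible and let $\|h-g_k\|\le\eta\|g_k\|$. Put*

$$p=-h+e,\qquad e=\frac{h^T(h-g_k)}{\|g_k\|^2}\,d_k.$$

*Then $(h,p)$ is admissible and $\|p\|\ge\frac14\|g_k\|$.*

**Proof.** By (2.2),

$$\|e\|\le\eta\,\frac{\|d_k\|}{\|g_k\|}\,\|h\|\le\frac{1-\sigma}{2}\,\|h\|.$$

Hence $\|p\|\ge\frac12\|h\|\ge\frac14\|g_k\|>0$, and so $\|e\|\le(1-\sigma)\|p\|$. Therefore $h^Tp=e^Tp-\|p\|^2\le-\sigma\|p\|^2<0$. □

**Lemma 2.3.** *Under Assumption 2.1, line search (B) terminates at every iteration of the PRP method, and all iterates lie in $\mathcal L$. At iteration $k$, every trial $t>0$ with*

$$\omega(t\|d_k\|)<c\|d_k\| \tag{2.4}$$

*is accepted.*

**Proof.** Suppose that $x_k\in\mathcal L$ and that $(g_k,d_k)$ is admissible, as is true for $k=1$. Given $t$ satisfying (2.4), let $\tau$ minimize

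$$\varphi(s)=f(x_k+sd_k)-\delta s\,g_k^Td_k$$

over $[0,t]$, and put $z=x_k+\tau d_k$. The inequality $\varphi(\tau)\le\varphi(0)$ says that (2.3) holds at $\tau$. So $z\in\mathcal L$, and (2.4) gives $\|g(z)-g_k\|<c\|d_k\|$. Consequently

$$\varphi'(\tau)=(g(z)-g_k)^Td_k+(1-\delta)g_k^Td_k<\big(c-(1-\delta)\sigma\big)\|d_k\|^2\le0.$$

A minimizer with negative derivative is the right endpoint. Thus $\tau=t$, and (2.3) holds at $t$. Since $c\|d_k\|\le\eta\|g_k\|$ by (2.2), Lemma 2.2 with $h=g(z)$ shows that $t$ is accepted.

All small $t$ satisfy (2.4), so the search terminates. The acceptance tests give $x_{k+1}\in\mathcal L$ and make $(g_{k+1},d_{k+1})$ admissible, which completes the induction. □

**Theorem 2.4.** *Let Assumption 2.1 hold, let $g_1\ne0$, and let $\lambda,\delta,\sigma\in(0,1)$. Then the PRP method (1.1)–(1.2) with line search (B) is well defined, and*

$$\lim_{k\to\infty}\|g_k\|=0.$$

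**Proof.** The method is well defined by Lemma 2.3. Put $r_k=\alpha_k\|d_k\|$. From (2.3), (2.1) and $\alpha_k\le1$,

$$\delta\sigma\,r_k^2\le f_k-f_{k+1}. \tag{2.5}$$

Since $f$ is bounded below, $r_k\to0$. Either $\alpha_k=1$, or the trial $\alpha_k/\lambda$ was rejected and so violates (2.4). Hence

$$\|d_k\|\le\max\{r_k,\ \omega(r_k/\lambda)/c\}\to0. \tag{2.6}$$

Finally, either $\omega(r_k)>\eta\|g_k\|$, or Lemma 2.2 applies with $h=g_{k+1}$ and $p=d_{k+1}$. Hence

$$\|g_k\|\le\max\{\omega(r_k)/\eta,\ 4\|d_{k+1}\|\}\to0. \tag{2.7}$$

□

## 3. Some discussions

The proof of Theorem 2.4 is complete, and the following remarks relate it to [3].

**The Lipschitz case.** Suppose that $\omega(r)\le Lr$ with $L>0$. Then (2.6) gives $\alpha_k\ge\min\{1,\lambda c/L\}$, which recovers Lemma 2.8 of [3]. Moreover, (2.6) and (2.7) give $\|g_k\|\le C\max\{r_k,r_{k+1}\}$ with $C=4\max\{1,L/(\lambda c)\}$. Summing (2.5), we obtain

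$$\sum_{k\ge1}\|g_k\|^2\le\frac{2C^2}{\delta\sigma}\,(f_1-\inf f).$$

**A relaxed decrease condition.** Section 3 of [3] asks whether convergence persists when (2.3) is relaxed to

$$f(x_k+td_k)-f_k\le\max\{\delta t\,g_k^Td_k,\ -\gamma t^2\|d_k\|^2\},\qquad\gamma\in(0,1). \tag{3.1}$$

For the PRP method with line search (B), under the hypotheses of Theorem 2.4, it does. Lemma 2.3 remains valid because (2.3) implies (3.1) and (3.1) keeps the iterates in $\mathcal L$. In the proof of the theorem, only the constant $\delta\sigma$ in (2.5) changes, to $\min\{\delta\sigma,\gamma\}$.

**The range of $\delta$.** The statement of line search (B) in [3] says only $\delta>0$, but the proof there uses $\delta<1$. The restriction cannot be dropped. Take $\delta=1$, $\lambda=\frac12$, $f(x)=-x+\max\{x,0\}^2$ and $x_1=-\frac13$. From $x_k<0$ with $d_k=1$, a trial $t$ is accepted exactly when $x_k+t\le0$, and the next direction is again $1$. Equality never occurs, since $\frac13$ is not a dyadic rational. Hence $x_k<0$ and $g_k=-1$ for all $k$.

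**The last step of the earlier proof.** In the manuscript version of [3], the passage from $d_k\to0$ to $g_k\to0$ uses the inequality $\|g_{k+1}\|\le(1-\sigma^2)^{-1}\|d_{k+1}\|$, numbered (2.40) there. This inequality can fail. For $f(x)=x^2/4$, $x_1=2$ and $\delta=\sigma=\frac12$, the unit step is accepted and gives $g_2=\frac12$ and $d_2=-\frac14$. The theorem itself is unaffected, and (2.7) supplies the required step.

## References

[1] L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific J. Math., 16 (1966), pp. 1–3.

[2] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[3] Y. H. Dai, *Conjugate gradient methods with Armijo-type line searches*, Acta Math. Appl. Sinica (English Ser.), 18 (2002), pp. 123–130. Numbering and comments here refer to the author's manuscript version.

[4] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim., 2 (1992), pp. 21–42.

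[5] L. Grippo and S. Lucidi, *A globally convergent version of the Polak–Ribière conjugate gradient method*, Math. Programming, 78 (1997), pp. 375–391.

[6] L. Grippo and S. Lucidi, *Convergence conditions, line search algorithms and trust region implementations for the Polak–Ribière conjugate gradient method*, Optim. Methods Softw., 20 (2005), pp. 71–98.

[7] B. Li, T. Ni and Z. Zhang, *A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient*, arXiv:2204.07930, 2022.

[8] E. Polak and G. Ribière, *Note sur la convergence de méthodes de directions conjuguées*, Rev. Française Informat. Recherche Opérationnelle, 3:16 (1969), pp. 35–43.

[9] B. T. Polyak, *The conjugate gradient method in extremal problems*, USSR Comput. Math. Math. Phys., 9 (1969), pp. 94–112.

[10] M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Programming, 12 (1977), pp. 241–254.

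[11] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, Lecture Notes in Mathematics 1066, Springer, 1984, pp. 122–141.

[12] G. Yu, L. Guan and Z. Wei, *A globally convergent Polak–Ribière–Polyak conjugate gradient method with Armijo-type line search*, Numer. Math. J. Chinese Univ. (English Ser.), 15 (2006), pp. 357–366.

[13] W. Zhou, *A short note on the global convergence of the unmodified PRP method*, Optimization Online, 2011.
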